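\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\AL}{\mathrm{AL}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Conformal confidence sets of near-oracle length\\ for small area estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Tuoto (2026) showed that, under symmetric errors, a conformal interval with shrinkage constant $1/2$ covers the in-sample expectations at the nominal marginal level. We extend this guarantee and determine how short valid sets can be. Let each direct estimate be the mean of $r$ replicates, whose errors are symmetric with unknown area-specific distributions. Exact coverage then holds for any area-specific shrinkage constants $r/(2l)$, where $l$ is an integer between $r/2$ and $r$. For a general error model, symmetric or not, we construct sets that are valid at every sample size and asymptotically shortest. If the data happen to follow a normal Fay--Herriot model, the shortest length that is valid under symmetry equals the oracle length exactly when the oracle constant is one of the values $r/(2l)$. When the oracle constant is below $1/2$, the smallest possible relative excess is $2^{-3r/2}$, up to powers of $r$.
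\end{abstract}

\section{Introduction} \label{sec:intro}

Conformal methods (Vovk et al., 2005; Lei et al., 2018) calibrate an interval on observed outcomes, so that its coverage does not rest on a correct regression function. An expectation is never observed, and the same calibration is not directly available for it. Let $s=\{1,\dots,m\}$ be a sample of units with fixed features $x_i$, independent outcomes $y_i$ and fixed unknown targets $\theta_i$. Given $\alpha\in(0,1)$, we seek sets $\cC_i$ with the marginal confidence coverage
\begin{equation} \label{cvr}
\frac1m\sum_{i=1}^m \Pr(\theta_i\in\cC_i)\ \geq\ \alpha ,
\end{equation}
whose average length $\AL=m^{-1}\sum_i|\cC_i|$ is as small as possible.

Zhang and Tuoto (2026) introduced the conformal shrinkage interval (CSI) for this purpose. It is centred at $\phi y_i+(1-\phi)\mu_i$, where $\mu_i$ is a regression prediction. Their main result (Lemmas 3 and 5 there) is that the choice $\phi=1/2$ gives equality in \eqref{cvr}, provided $\mu_i=\theta_i$ or the errors $y_i-\theta_i$ are symmetric. We read the latter as a condition on the sampling errors, and take the probability in \eqref{cvr} over these errors and any auxiliary randomisation.

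Three matters are left open by this result. The constant $1/2$ is imposed however precise $y_i$ may be. It is not known how short valid sets can be. Finally, when both conditions fail, the miscoverage is expressed by a formula but is not controlled.

\subsection{Small area estimation with replicates}

In small area estimation (SAE), $\theta_i$ is an area mean. Let $y_i=(y_{i1},\dots,y_{ir})$ consist of $r\geq1$ replicate estimates of $\theta_i$, such as those from independent subsamples. Their mean $\bar y_i$ is the direct estimator. Write $e_{ik}=y_{ik}-\theta_i$. Our main assumption is the following.
\begin{itemize}[leftmargin=11mm]
\item[(S)] The distribution of $(e_{i1},\dots,e_{ir})$ is unchanged when the sign of any one coordinate is reversed.
\end{itemize}
Independent symmetric errors satisfy (S). Their distributions may vary over replicates and areas, may depend on $\theta_i$, and need not have moments. For $r=1$, (S) is the symmetry condition of Zhang and Tuoto.

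As a yardstick for length, but never as an assumption for coverage, we use the normal model of Fay and Herriot (1979),
\begin{equation} \label{FH}
\theta\mid x\sim \mathrm N\big(\mu(x),\sigma_v^2\big),\qquad e_1,\dots,e_r\mid\theta,x\ \overset{\text{IID}}{\sim}\ \mathrm N(0,r\psi),
\end{equation}
where $\sigma_v^2>0$ and $\psi>0$ may depend on $x$. The sampling variance of $\bar y$ is $\psi$ for every $r$. An oracle who knows \eqref{FH} with all its parameters reports
\begin{equation} \label{oracle}
\phi\bar y+(1-\phi)\mu(x)\ \pm\ q\sqrt{\phi\psi},\qquad \phi=\frac{\sigma_v^2}{\sigma_v^2+\psi},\qquad q=\Phi^{-1}\Big(\frac{1+\alpha}2\Big).
\end{equation}
The mean length is $L_0=2q\,\E\sqrt{\phi\psi}$, which we assume finite. With constant variances and the correct $\mu$, the CSI is asymptotically longer by the factor $\{4\phi(1-\phi)\}^{-1/2}$, which is unbounded in $\phi$.

\subsection{Related confidence intervals}

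Most work on this problem assumes normal or approximately normal errors. Armstrong et al.\ (2022) bound the coverage of shrinkage intervals using moments of the $\theta_i$'s. Xie (2026) and Kim and Sen (2026) estimate the distribution of the $\theta_i$'s nonparametrically. The coverage of these feasible procedures is asymptotic. Burris and Hoff (2020) obtain exact coverage for each area under normality.

Finite-sample conformal guarantees for unobserved targets are given by Medarametla and Cand\`es (2021) for conditional medians, and by Zheng et al.\ (2026) for latent variables. Both concern a new unit whose outcome is not seen. Replicates have been used for deconvolution with a common error distribution (Delaigle et al., 2008) and for point estimation (Ignatiadis et al., 2023). Under (S) there is no common error distribution, and the distribution of the $\theta_i$'s is not identified. We know of no earlier determination of the shortest valid length in this setting.

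Several of our tools are borrowed. Theorem \ref{thm:exact} applies the reflection argument of Zhang and Tuoto to a subset of the replicates. Guarding against every mixing distribution compatible with the data follows Armstrong et al.\ (2022) and Ignatiadis and Wager (2022). Lemma \ref{lem:lower} is the compound decision argument of Robbins (1951). Lemma \ref{lem:one} turns a confidence set into a prediction set, as Barber (2020) and Medarametla and Cand\`es (2021) do out of sample. Lemma \ref{lem:mom} and the lower bound in Theorem \ref{thm:rate} adapt two classical facts of tomography: finitely many projections determine the low-order moments, and differencing along their directions yields functions whose projections vanish. The upper bound uses exponential tilting (Daniels, 1954).

\subsection{Outline of results}

Section \ref{sec:sets} gives two constructions. Theorem \ref{thm:exact} extends the exact coverage of the CSI to area-specific constants $r/(2l)$. Theorem \ref{thm:opt} gives sets that satisfy \eqref{cvr} for every $m$ and are asymptotically shortest, under (S) and under asymmetric error models. Section \ref{sec:app} evaluates the shortest length for SAE. The main finding, Theorem \ref{thm:rate}, is that assuming only (S), instead of knowing \eqref{FH}, costs a fraction $2^{-(3/2+o(1))r}$ of the oracle length when $\phi<1/2$. Section \ref{sec:final} discusses limitations, and Appendix \ref{sec:proof} contains the proofs.

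\section{Confidence sets with finite-sample coverage} \label{sec:sets}

\subsection{Split-CSI with replicates}

For an integer $l_i$ with $r/2\le l_i\le r$, let $\phi_i=r/(2l_i)$. Define the centre and the score
\begin{equation} \label{score}
\dot\theta_i=\phi_i\bar y_i+(1-\phi_i)\mu_i,\qquad
b_i=\frac1{2l_i}\Big(\sum_{k\le l_i}y_{ik}-\sum_{k>l_i}y_{ik}\Big)-(1-\phi_i)\mu_i .
\end{equation}
Under (S), the observable $b_i$ has the same distribution as the unobservable $\theta_i-\dot\theta_i$. Algorithm-I uses this for calibration. It is run for each area $j$, with the same training method.

\begin{center}
\begin{tabular}{lp{13.5cm}}
\multicolumn{2}{l}{\textit{Algorithm-I. Split-CSI with $r$ replicates}}\\ \toprule
\multicolumn{2}{l}{Input: the data, an area $j$, integers $n_1$ and $k_0$ with $1\le k_0<m-n_1$}\\
1: & draw a simple random sample $s_1$ of $n_1$ distinct areas from $s\setminus\{j\}$;\\
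2: & from the data of $s_1$ and from $x_i$, obtain $\mu_i$, $l_i$ and a scale $\sigma_i>0$ for each $i\notin s_1$;\\
3: & let $\hat q_j$ be the $k_0$-th largest of $|b_i|/\sigma_i$ over $i\notin s_1\cup\{j\}$;\\
\multicolumn{2}{l}{Output: $\cC_j=[\dot\theta_j-\sigma_j\hat q_j,\ \dot\theta_j+\sigma_j\hat q_j]$}\\ \bottomrule
\end{tabular}
\end{center}

\begin{theorem} \label{thm:exact}
Under (S), for any $\theta_1,\dots,\theta_m$ and any training method, Algorithm-I satisfies \eqref{cvr} with $\alpha=1-k_0/(m-n_1)$. Equality holds if the values $|b_i|/\sigma_i$ are almost surely distinct.
\end{theorem}

Taking $l_i=r$ and $\sigma_i=1$ gives the interval of Zhang and Tuoto. They ask in closing how areas of different precision can be treated differently when the variances are only estimated. Here both $\phi_i$ and $\sigma_i$ may depend on sample sizes or on a fitted variance function, and poor estimates do not affect coverage. An area's own variance estimate may also be included in $x_i$, if (S) holds conditionally on it.

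Under \eqref{FH}, suppose that $\mu_i=\mu(x_i)$ and that $\sigma_i$ is the standard deviation of $b_i$. Then $\hat q_j\to q$ in probability as $m-n_1\to\infty$ at level $\alpha$, and the length relative to \eqref{oracle} tends to
\[
\Big\{1+\frac{(\phi_j-\phi)^2}{\phi(1-\phi)}\Big\}^{1/2}.
\]
This equals one if $\phi_j=\phi$. However, $\phi_j\geq1/2$ always, whereas $\phi<1/2$ whenever the sampling variance exceeds $\sigma_v^2$. That case needs a different construction.

\subsection{The shortest valid length}

Write $z=(x,y)\in\R^d$ for the data of one area. An \emph{error model} $\cM$ is a set of pairs $(\theta,Q)$, where $Q$ is a possible distribution of $z$ when the target is $\theta$. Features are fixed, so $x$ is constant under $Q$. A procedure, which may be randomised, is \emph{valid} if \eqref{cvr} holds for all independent $z_i\sim Q_i$ with $(\theta_i,Q_i)\in\cM$. We assume the following regularity throughout.
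\begin{itemize}[leftmargin=11mm]
\item[(R)] If $(\theta_n,Q_n)\in\cM$ and $Q_n\to Q$ weakly, then a subsequence of $\theta_n$ converges to some $\theta$ with $(\theta,Q)\in\cM$.
\end{itemize}
The model $\cS_r$ defined by (S) satisfies (R), since $\theta_n$ is a median of the first replicate and sign invariance passes to weak limits. So do the following two models, with $r=1$ and no symmetry.
\begin{itemize}[leftmargin=6mm,itemsep=0pt]
\item Unbiased estimates of proportions: $y\in[0,1]$ and $\E_Q y=\theta$.
\item Bounded median bias: $Q(y\geq\theta)\geq\beta$ and $Q(y\le\theta)\geq\beta$, for a given $\beta\in(0,1/2]$. With $\beta=0.3$ this includes the exponential and log-normal examples of Zhang and Tuoto, $\theta$ being the expectation.
\end{itemize}

Draw $(\theta,Q)$ from some distribution on $\cM$, and then draw $z$ from $Q$. Let $\cF$ be the set of joint distributions of $(\theta,z)$ so obtained, and $\cF(P)$ the subset with $z\sim P$. A \emph{rule} is a Borel function $\chi(t,z)\in[0,1]$, giving the probability that $t$ is included in the set when $z$ is observed. Its length is $|\chi|_P=\E_P\int\chi(t,z)\,dt$. Define
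\begin{equation} \label{L}
\lambda_\alpha(F)=\inf\big\{|\chi|_P:\ \E_F\chi(\theta,z)\geq\alpha\big\},\qquad L(P)=\sup_{F\in\cF(P)}\lambda_\alpha(F).
\end{equation}
We say that a bounded function $h(z)$ \emph{certifies} $\chi$ if
\begin{equation} \label{cert}
\E_Q\,\chi(\theta,z)\ \geq\ \E_Q\,h(z)\qquad\text{for all }(\theta,Q)\in\cM .
\end{equation}
For a CSI of fixed width, the indicator of a prediction interval is such an $h$. In general, $h$ may take values outside $[0,1]$.

\begin{lemma} \label{lem:dual}
If $\cF(P)\neq\emptyset$, then $L(P)<\infty$. For every $\eta>0$ there are a continuous rule $\chi$ with compact support, and a continuous $h$ that is constant outside a compact set, such that $h$ certifies $\chi$, $\E_Ph>\alpha$ and $|\chi|_P<L(P)+\eta$.
\end{lemma}

\begin{lemma} \label{lem:lower}
Let $z_1,\dots,z_m$ be IID from $P$, where $\cF(P)\neq\emptyset$. Every valid procedure has $\E(\AL)\geq L(P)$. For each $\eta>0$, moreover, $\Pr\{\AL>L(P)-\eta\}$ exceeds a positive constant that depends neither on $m$ nor on the procedure.
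\end{lemma}

\subsection{Certified confidence sets}

For $m\geq2$, let
\[
K=\lceil\log m\rceil,\qquad D=(2K^2+1)^{d+1},\qquad \delta_m=(K+1)\frac{\sqrt D+\sqrt{2\log m}}{\sqrt m}+\frac1m .
\]
A \emph{grid function} is given by its values on the grid of mesh $1/K$ in $[-K,K]^{d+1}$, or in $[-K,K]^d$. It is interpolated multilinearly, and extended by projecting each coordinate onto $[-K,K]$. The objective and constraints of Algorithm-II are linear in these values. Ties between minimisers are broken lexicographically.

\begin{center}
\begin{tabular}{lp{13.5cm}}
\multicolumn{2}{l}{\textit{Algorithm-II. Certified confidence sets}}\\ \toprule
\multicolumn{2}{l}{Input: $z_1,\dots,z_m$, the model $\cM$, the level $\alpha$}\\
1: & consider all grid functions $\chi(t,z)\in[0,1]$ and $h(z)\in[-K,K]$ that satisfy \eqref{cert}, with $\chi=0$ for $|t|\geq K$ and $m^{-1}\sum_ih(z_i)\geq\alpha+\delta_m$;\\
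2: & choose the pair that minimises $m^{-1}\sum_i\int\chi(t,z_i)\,dt$;\\
3: & if there is no such pair, or if $\alpha+\delta_m>1$, take $\chi\equiv1$;\\
4: & draw $U_1,\dots,U_m$ independently and uniformly from $(0,1)$;\\
\multicolumn{2}{l}{Output: $\cC_i=\{t:\chi(t,z_i)>U_i\}$ for $i\in s$}\\ \bottomrule
\end{tabular}
\end{center}

\begin{theorem} \label{thm:opt}
Let $\cM$ satisfy (R), and let $z_i\sim Q_i$ be independent with $(\theta_i,Q_i)\in\cM$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Algorithm-II satisfies \eqref{cvr} for every $m\geq2$. With probability at least $1-1/m$, it also satisfies \eqref{cvr} conditionally on the realised sample $z_1,\dots,z_m$.
\item If $m^{-1}\sum_iQ_i\to P$ weakly, then $\Pr\{\AL\le L(P)+\eta\}\to1$ for every $\eta>0$.
\end{enumerate}
\end{theorem}

If the pairs $(\theta_i,Q_i)$ are drawn IID, the condition in (ii) holds almost surely. Lemma \ref{lem:lower} then shows that no valid procedure satisfies (ii) with a number smaller than $L(P)$. Thus Algorithm-II is asymptotically shortest at every $P$, without knowing $P$.

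Symmetry is not needed for useful bounds. For unbiased proportions, $\theta-\{y+\mu(x)\}/2$ has second moment $\E_P\{y-\mu(x)\}^2/4$ under every $F\in\cF(P)$. Chebyshev's inequality therefore gives $L(P)^2\le\E_P\{y-\mu(x)\}^2/(1-\alpha)$ for any regression function $\mu$.

\section{Application} \label{sec:app}

We now evaluate $L(P)$ for SAE under (S), that is, for $\cM=\cS_r$. Here $\cF$ consists of all distributions of $(\theta,x,e)$ that are invariant under sign changes of the coordinates of $e$, as one sees by conditioning on $(\theta,x)$.

\subsection{A single direct estimate}

Let $\Lambda(P)$ be the shortest mean length of a prediction set for $y$ with marginal level $\alpha$. Formally, it is the infimum of $\E_P\int g(x,t)\,dt$ over Borel $g$ with values in $[0,1]$ and $\E_Pg(x,y)\geq\alpha$.

\begin{lemma} \label{lem:one}
If $r=1$, then $L(P)=\Lambda(P)/2$ for every $P$.
\end{lemma}

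The CSI is half as long as the prediction interval centred at $\mu(x)$. It is therefore asymptotically optimal if $y-\mu(x)$ is independent of $x$ with a symmetric unimodal density. Otherwise it can be longer than $L(P)$ by an arbitrary factor, for example when the residuals have two distant modes. Under \eqref{FH} with constant variances, Lemma \ref{lem:one} gives $L(P)/L_0=\{4\phi(1-\phi)\}^{-1/2}$. No valid method can avoid this loss with one estimate per area.

\subsection{Several replicates}

Sign invariance identifies exponentially many moments.

\begin{lemma} \label{lem:mom}
Let $p<2^r$ be a positive integer, and let $y$ have finite conditional moments of order $p$ given $x$. Then the joint conditional moments of $(\theta,e_1,\dots,e_r)$ of order $p$ are the same under all $F\in\cF(P)$.
\end{lemma}

\begin{theorem} \label{thm:rate}
Let $\cM=\cS_r$, and let $P$ be the distribution of $(x,y)$ under \eqref{FH}.
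\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item For $r\geq2$ and any functions $\mu(x)$, $\sigma_v^2(x)$, $\psi(x)$, we have $L(P)\le(1+C_\alpha2^{-r})L_0$, where $C_\alpha$ depends only on $\alpha$.
\item If $\sigma_v^2$ and $\psi$ are constant, then $L(P)\geq L_0$. Equality holds if and only if $\phi=r/(2l)$ for an integer $l\le r$.
\item If, in addition, $\phi<1/2$, then for all $r\geq1$,
\[
c\,r^{-2}\,2^{-3r/2}\ \le\ \frac{L(P)}{L_0}-1\ \le\ C\,r^{5/2}\,2^{-3r/2},
\]
where $c,C>0$ depend only on $\alpha$ and $\phi$. The upper bound holds for every $\phi\in(0,1)$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:opt}, these lengths are attained by sets that remain valid for every $m$ under (S) alone. Part (i) shows that two replicates already replace the unbounded factor $\{4\phi(1-\phi)\}^{-1/2}$ by a bounded one, under arbitrary unknown heteroscedasticity. Part (ii) shows that the constants of Theorem \ref{thm:exact} are the only ones at which any valid method can match the oracle exactly.

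Part (iii) goes beyond the moment argument behind (i). That argument blurs the endpoints of \eqref{oracle} over a distance of about $2^{-r/2}$, at a cost of about $2^{-r}$. Most of the blurring can then be undone, by exchanging coverage among the $2^r$ sign patterns of the errors. The lower bound shows that the remaining cost is unavoidable.

\section{Final remarks} \label{sec:final}

The constant $1/2$ reflects the use of a single symmetric estimate per area. With replicates, other constants give exact coverage, and the cost of knowing neither the error distributions nor the distribution of the area effects decays exponentially in their number.

Algorithm-I is as easy to compute as the original CSI. Algorithm-II serves to establish what is attainable. Its sets are randomised and need not be intervals, its coverage may exceed $\alpha$, and its margin $\delta_m$ is too large for a survey with a few hundred areas. In Theorem \ref{thm:rate}, the limit $m\to\infty$ is taken for fixed $r$. We have not determined how many areas are needed to approach $L(P)$, nor the exact power of $r$ in part (iii).

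\appendix
\section{Proofs} \label{sec:proof}

\noindent Proof of Theorem \ref{thm:exact}.
\begin{proof}
Condition on $s_1$ and its data. Since $(2l_j-r)/(2l_j)=1-\phi_j$, \eqref{score} gives
\begin{align*}
\theta_j-\dot\theta_j&=(1-\phi_j)(\theta_j-\mu_j)-\frac{\phi_j}r\sum_ke_{jk},\\
b_j&=(1-\phi_j)(\theta_j-\mu_j)+\frac{\phi_j}r\Big(\sum_{k\le l_j}e_{jk}-\sum_{k>l_j}e_{jk}\Big).
\end{align*}
By (S) these have the same distribution, and both are independent of $\hat q_j$. Hence $\Pr(\theta_j\notin\cC_j)=\Pr(|b_j|/\sigma_j>\hat q_j)$. The latter event occurs for at most $k_0$ of the areas $j\notin s_1$, and for exactly $k_0$ if there are no ties. Finally, drawing $j$ uniformly and then $s_1$ from $s\setminus\{j\}$ is equivalent to drawing $s_1$ from $s$ and then $j$ uniformly outside it. Averaging over $s_1$ and its data gives the result.
\end{proof}

\noindent Proof of Lemma \ref{lem:dual}.
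\begin{proof}
We first establish a compactness property.
\begin{itemize}[leftmargin=11mm]
\item[(C)] If $F_n\in\cF$ have $z$-marginals $P_n\to P$ weakly, then a subsequence converges weakly to a member of $\cF(P)$.
\end{itemize}
Let $G_n$ be a distribution on $\cM$ that generates $F_n$. Given $\delta>0$, choose compact sets $A_j$ with $\sup_nP_n(A_j^c)\le\delta4^{-j}$. The set $\{Q:Q(A_j^c)\le2^{-j}\text{ for all }j\geq1\}$ is weakly compact. By (R), the pairs in $\cM$ with $Q$ in this set form a compact set, whose $G_n$-probability is at least $1-\delta$ by Markov's inequality. Thus a subsequence of $G_n$ converges weakly on $\cM$. The map $(\theta,Q)\mapsto\E_Qf(\theta,z)$ is bounded and continuous whenever $f$ is, so (C) follows.

By (C), the convex set $\cF(P)$ is compact, hence tight. For large $T$, the rule $\one\{|t|\le T\}$ has coverage above $\alpha$ throughout $\cF(P)$, so $L(P)<\infty$.

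Let $\mathcal X$ be the convex set of continuous, compactly supported rules with $|\chi|_P<L(P)+\eta$. For each $F\in\cF(P)$, some $\chi\in\mathcal X$ has $\E_F\chi>\alpha$. Indeed, take a near-minimiser in \eqref{L}, mix it slightly with $\one\{|t|\le T\}$, and approximate the result in $L^1(F+dt\otimes P)$.

We use the minimax theorem of Sion (1958): supremum and infimum may be interchanged for a function that is affine and continuous in each of two arguments, which range over convex sets, one of them compact. The function $F\mapsto\sup_{\mathcal X}\E_F\chi$ is lower semicontinuous, so its minimum on $\cF(P)$ is attained and exceeds $\alpha$. We thus obtain one $\chi\in\mathcal X$ and an $\alpha'>\alpha$ such that $\E_F\chi>\alpha'$ for all $F\in\cF(P)$.

Let $f_1,f_2,\dots$ be a uniformly dense sequence in $C_c(\R^d)$. We claim that, for some $J$,
\[
\E_F\chi+J\sum_{j\le J}|\E_Ff_j-\E_Pf_j|\ \geq\ \alpha'\qquad\text{for all }F\in\cF .
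\]
Otherwise, choose a violating $F_J$ for each $J$. Their $z$-marginals converge vaguely, hence weakly, to the probability measure $P$. By (C), some $F\in\cF(P)$ then has $\E_F\chi\le\alpha'$, a contradiction.

The left side of the display is the maximum over $a\in[-J,J]^J$ of $\E_F\chi-\sum_ja_j(\E_Ff_j-\E_Pf_j)$. By the minimax theorem, a single $a$ makes this at least $\alpha'$ for all $F\in\cF$. Then $h=\alpha'+\sum_ja_j(f_j-\E_Pf_j)$ satisfies \eqref{cert} and $\E_Ph=\alpha'$.
\end{proof}

\noindent Proof of Lemma \ref{lem:lower}.
\begin{proof}
Take $F\in\cF(P)$, and draw the pairs $(\theta_i,Q_i)$ IID from a distribution that generates $F$. The data are then IID from $P$. Put $\chi(t,z)=m^{-1}\sum_i\Pr(t\in\cC_i\mid z_i=z)$. The other areas are independent of $(\theta_i,z_i)$, so validity gives $\E_F\chi\geq\alpha$. Fubini's theorem gives $|\chi|_P=\E(\AL)$. Hence $\E(\AL)\geq\lambda_\alpha(F)$ for every $F\in\cF(P)$.

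For the second claim we may assume $\eta\le L(P)$. Fix $F$ with $\lambda_\alpha(F)>L(P)-\eta$, and let $p=\Pr\{\AL>L(P)-\eta\}$. Replace all the sets by the empty set on this event. The same argument gives $\lambda_{\alpha-p}(F)\le L(P)-\eta$. The function $a\mapsto\lambda_a(F)$ is finite, nondecreasing and convex for $a<1$, hence continuous at $\alpha$. So $p$ is bounded away from zero.
\end{proof}

\noindent Proof of Theorem \ref{thm:opt}.
\begin{proof}
(i) We may assume $\alpha+\delta_m\le1$. Let $B_1,\dots,B_D$ be the grid functions of $(t,z)$ that equal one at a single node and zero at the others. They are nonnegative and sum to one. Put $\hat B_a=m^{-1}\sum_iB_a(\theta_i,z_i)$ and $T=\sum_a|\hat B_a-\E\hat B_a|$. Then
\[
\E T\le\sum_a(\E\hat B_a/m)^{1/2}\le\sqrt{D/m}.
\]
Changing one $z_i$ changes $T$ by at most $2/m$. The bounded differences inequality (McDiarmid, 1989) gives $\Pr(T>\E T+t)\le e^{-mt^2/2}$. So, with probability at least $1-1/m$, we have $(K+1)T\le\delta_m-1/m$.

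For any candidate pair, $\chi-h=\sum_aw_aB_a$ with $|w_a|\le K+1$, and $\sum_aw_a\E\hat B_a\geq0$ by \eqref{cert}. On the above event, the selected rule therefore satisfies
\[
\frac1m\sum_i\chi(\theta_i,z_i)\ \geq\ \frac1m\sum_ih(z_i)-(K+1)T\ \geq\ \alpha+\frac1m .
\]
The left side is the coverage conditional on the sample. The final bound also holds if $\chi\equiv1$. The unconditional coverage is thus at least $(1-1/m)(\alpha+1/m)\geq\alpha$.

(ii) By (C), $\cF(P)\neq\emptyset$. Take $(\chi,h)$ from Lemma \ref{lem:dual}, and let $\chi_K,h_K$ be their grid interpolants. Then $\xi_K=\|\chi_K-\chi\|_\infty+\|h_K-h\|_\infty\to0$, and $h_K-\xi_K$ certifies $\chi_K$. For large $K$, the supports of the $\chi_K$ lie in a fixed compact set.

The sample means of the bounded continuous functions $h$ and $\int\chi(t,\cdot)\,dt$ converge in probability to $\E_Ph>\alpha$ and $|\chi|_P$. Since $\delta_m\to0$, the pair $(\chi_K,h_K-\xi_K)$ is a candidate with probability tending to one. The minimum in step 2 is then at most $|\chi|_P+o_p(1)$. Given such data, $\AL$ has this minimum as its mean, and variance at most $4K^2/m$. Since $|\chi|_P<L(P)+\eta$, the result follows.
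\end{proof}

\noindent Proof of Lemma \ref{lem:one}.
\begin{proof}
Given a prediction rule $g$, put $\chi(t,x,y)=g(x,2t-y)$. This has half the length of $g$, and coverage $\E_Pg$ under every $F\in\cF(P)$. Hence $L(P)\le\Lambda(P)/2$.

Conversely, draw $y,y'$ independently from $P(\cdot\mid x)$ and put $\theta=(y+y')/2$. Exchanging $y$ and $y'$ fixes $\theta$ and reverses $y-\theta$, so this defines some $F\in\cF(P)$. Given a rule $\chi$, let $g(x,t)=\E\{\chi((y+t)/2,x,y)\mid x\}$. Then $\E_Pg=\E_F\chi$, and $g$ has length $2|\chi|_P$. Hence $\lambda_\alpha(F)\geq\Lambda(P)/2$.
\end{proof}

\noindent Proof of Lemma \ref{lem:mom}.
\begin{proof}
Condition on $x$. Both $\theta+e_k$ and $\theta-e_k$ are distributed as $y_k$, so the moments exist. Consider the polynomial $\E_F(t\theta+\sum_ka_ke_k)^p$ in $(t,a)$. For $\eps\in\{-1,1\}^r$ and $t=\sum_k\eps_ka_k$, sign invariance shows that it equals $\E_P(\sum_k\eps_ka_ky_k)^p$, which does not depend on $F$. For almost every $a$, these $2^r$ values of $t$ are distinct. The difference between the polynomials for two choices of $F$ has degree less than $2^r$ in $t$, so it vanishes identically.
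\end{proof}

\noindent Notation for the proof of Theorem \ref{thm:rate}.
\medskip

Condition on $x$. Let $N=2^r$, and let $\gamma$ denote the standard normal density in any dimension. Define $Z=(Z_0,\dots,Z_r)$ by $Z_0=(\theta-\mu)/\sigma_v$ and $Z_k=e_k/\sqrt{r\psi}$. Under \eqref{FH}, $Z$ is standard normal; we write $\E_0$ for this case. For $\eps\in\{-1,1\}^r$, let $R_\eps$ multiply coordinate $k\geq1$ by $\eps_k$, and put
\[
u=\big(\sqrt{1-\phi},-\sqrt{\phi/r},\dots,-\sqrt{\phi/r}\big),\quad u_\eps=R_\eps u,\quad W=\langle u,Z\rangle,\quad W_\eps=\langle u_\eps,Z\rangle .
\]
The $u_\eps$ are unit vectors, and $\langle u,u_\eps\rangle=1-2\phi l/r$ if $\eps$ has $l$ negative entries. Also,
\[
W=\{\theta-\phi\bar y-(1-\phi)\mu\}/\sqrt{\phi\psi}.
\]
Let $\perp$ denote projection onto the orthogonal complement of $u$. The linear map from $Z$ to $(y_k-\mu)_k$ has kernel $\R u$, so observing $y$ amounts to observing $Z^\perp$. Thus $\cF(P)$ corresponds to the distributions of $Z$ that are invariant under all $R_\eps$ and have $Z^\perp$ standard normal. A rule becomes a function $\chi(Z)$, whose length in units of $\sqrt{\phi\psi}$ is
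\[
\len(\chi)=\E_0\{\chi(Z)/\gamma(W)\}.
\]
The oracle rule $\one\{|W|\le q\}$ has length $2q$. With constant variances, lower bounds carry over to the model with features: take $Z$ independent of $x$, and average any rule over $x$. Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\alpha$ and $\phi$, and only on $\alpha$ in part (i).

\medskip
\noindent Proof of Theorem \ref{thm:rate}(i), and of equality in (ii).
\begin{proof}
Let $r\geq2$ and $F\in\cF(P)$. By Lemma \ref{lem:mom}, $W$ has standard normal moments up to the even order $p=N-2$. Put $T=\sqrt{N-2}/e$. Taylor's formula gives
\begin{equation} \label{cf}
\big|\E_Fe^{i\xi W}-e^{-\xi^2/2}\big|\le\frac{2(\xi^2/2)^{p/2}}{(p/2)!}\le2\Big(\frac{e\xi^2}p\Big)^{p/2}\le2e^{1-N/2}\qquad\text{for }|\xi|\le T .
\end{equation}
Let $V$ have density proportional to $\{\sin(v/4)/v\}^4$. It is symmetric with finite variance, and its characteristic function vanishes outside $[-1,1]$. For $q'\in[q,q+1]$, let $g(w)=\Pr(|w+V/T|\le q')$. The rule $g(W)$ has length $2q'$. The Fourier transform of $g$ is bounded by $2q'$ and vanishes outside $[-T,T]$. By inversion, \eqref{cf} and a second-order expansion of $\Phi$,
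\[
\E_Fg(W)\geq\E_0g(W)-CTe^{-N/2}\geq2\Phi(q')-1-C/N .
\]
This is at least $\alpha$ for some $q'\le q+C/N$, once $r\geq r_0(\alpha)$. For $2\le r<r_0$, use $\E_FW^2=1$ and Chebyshev's inequality. Integrating over $x$ proves (i).

With constant variances, the Neyman--Pearson lemma shows that the oracle rule is shortest under \eqref{FH}, so $L(P)\geq L_0$. If $\phi=r/(2l)$, some $u_\eps$ is orthogonal to $u$. Then $W_\eps$ is a function of $Z^\perp$ and is standard normal under every $F\in\cF(P)$. By invariance, so is $W$. The oracle rule therefore has coverage $\alpha$ under every such $F$, and $L(P)=L_0$.
\end{proof}

\noindent Proof of strict inequality in Theorem \ref{thm:rate}(ii), and of the lower bound in (iii).
\begin{proof}
Suppose that $\rho=\min_\eps|\langle u,u_\eps\rangle|>0$. This holds unless $\phi=r/(2l)$ for some $l\le r$, and $\rho=1-2\phi$ if $\phi<1/2$. Put $\Omega=C_0\sqrt{rN}/\rho$, where $C_0\geq6$ is fixed in Step 2. The constants before that choice do not depend on $C_0$. Since $\Omega\geq r$ and $\Omega^2\geq N$,
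\begin{equation} \label{tiny}
N^2e^{-c\Omega^2/r}\le\Omega^4e^{-c\Omega}\le C\Omega^{-2}.
\end{equation}

\emph{Step 1: a perturbation that leaves $P$ unchanged.} For $\omega\in[\Omega,2\Omega]$, let
\[
X_\omega=\sum_\eps\pm\frac{\pi}{2\omega\langle u,u_\eps\rangle}\,u_\eps ,
\]
with independent fair signs. Its covariance matrix $\Sigma$ has trace at most $N\pi^2/(2\Omega\rho)^2\le1/\{4(r+2)\}$. Let $Z$ be standard normal and independent of $X_\omega$. Using $\cosh t\le e^{t^2/2}$,
\[
\E e^{(r+2)|X_\omega|^2/2}=\E e^{\sqrt{r+2}\,\langle Z,X_\omega\rangle}\le\det\{I-(r+2)\Sigma\}^{-1/2}\le(3/4)^{-1/2}.
\]
Put $v=1-1/(r+2)\geq2/3$, and let $f_\omega$ be the density of $\sqrt v\,Z+X_\omega$. Since $|\zeta|^2\le|\zeta-X_\omega|^2/v+|X_\omega|^2/(1-v)$,
\[
f_\omega(\zeta)/\gamma(\zeta)\le v^{-(r+1)/2}\,\E e^{(r+2)|X_\omega|^2/2}\le\sqrt{4e/3}<2 .
\]
Define
\[
f(\zeta)=\frac1\Omega\int_\Omega^{2\Omega}\sin\{\omega(\langle u,\zeta\rangle-q)\}\,f_\omega(\zeta)\,d\omega,\qquad
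g_\eps(\zeta)=\frac{f(R_\eps\zeta)}{\gamma(\zeta)},\qquad g=\sum_\eps g_\eps .
\]
The integral of $f$ along any line parallel to any $u_\eps$ is zero. Indeed, $f_\omega$ is the average of two translates of one density, by the vectors $\pm\pi u_\eps/(2\omega\langle u,u_\eps\rangle)$. Undoing these translations along the line shifts the phase of the sine by $\pm\pi/2$, so the two integrals cancel.

It follows that $g\gamma$ integrates to zero along every line parallel to $u$. Also, $g$ is invariant under all $R_\eps$, and $|g|\le2N$. Hence, for $0<a\le1/(4N)$, the density $(1+ag)\gamma$ defines a member $F_a$ of $\cF(P)$.

\emph{Step 2: the oracle rule loses coverage.} Let $\chi^*=\one\{|W|\le q\}$. Then
\[
\E_0(\chi^*g)=\sum_\eps\int f(\zeta)\,\one\{|\langle u_\eps,\zeta\rangle|\le q\}\,d\zeta .
\]
If $u_\eps\neq u$, then $1-\langle u,u_\eps\rangle^2\geq4\phi(1-\phi)/r$. Given $X_\omega$ and $\langle u_\eps,Z\rangle$, the variable $\langle u,\sqrt vZ+X_\omega\rangle$ is therefore normal with variance at least $c/r$. The corresponding term is at most $e^{-c\Omega^2/r}$ in absolute value.

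For the term with $u_\eps=u$, let $p_\omega$ be the density of $\langle u,\sqrt vZ+X_\omega\rangle$. It is even, its first two derivatives are uniformly bounded, and $p_\omega(q)\geq c$ by Jensen's inequality. Two integrations by parts give
\[
\int_{-q}^q\sin\{\omega(w-q)\}\,p_\omega(w)\,dw=-\frac{p_\omega(q)}\omega(1-\cos2\omega q)+O(\omega^{-2}).
\]
The nonnegative factor $1-\cos2\omega q$ has average $1+O(1/\Omega)$ over $[\Omega,2\Omega]$. Using \eqref{tiny} and fixing $C_0$ large enough, we obtain
\begin{equation} \label{first}
\E_0(\chi^*g)\le-c/\Omega .
\end{equation}

\emph{Step 3: a second moment bound.} The function $f_\omega(R_\eps\zeta)f_{\omega'}(R_{\eps'}\zeta)/\gamma(\zeta)$ is at most $4\gamma(\zeta)$. It is a positive combination of spherical normal densities with variance $(2/v-1)^{-1}\geq1/2$. Its integral against $e^{i\langle\xi,\zeta\rangle}$ over the hyperplane $\langle u,\zeta\rangle=w$ thus has modulus at most $4\gamma(w)e^{-|\xi^\perp|^2/4}$. Expanding the product of the two sines gives
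\[
\big|\E_0(g_\eps g_{\eps'}\mid W=w)\big|\le\frac2{\Omega^2}\sum_\pm\int_\Omega^{2\Omega}\!\!\int_\Omega^{2\Omega}\exp\big\{-\tfrac14|(\omega u_\eps\pm\omega'u_{\eps'})^\perp|^2\big\}\,d\omega\,d\omega' .
\]
If $\eps\neq\eps'$, we may assume $\eps_k=-1$ and $\eps'_k=1$ for some $k$. For any real $t$, coordinates $0$ and $k$ of $\omega u_\eps\pm\omega'u_{\eps'}+tu$ are $\sqrt{1-\phi}\,(t'+\omega)$ and $-\sqrt{\phi/r}\,(t'-\omega)$, where $t'=t\pm\omega'$. One of them has modulus at least $c\Omega/\sqrt r$, so the bound is at most $4e^{-c\Omega^2/r}$.

If $\eps=\eps'$ and $u_\eps\neq u$, then $|u_\eps^\perp|^2\geq c/r$, and the bound is at most $C\sqrt r/\Omega$. The one remaining term is at most $4$. Summing and using \eqref{tiny},
\begin{equation} \label{second}
\sup_w\E_0(g^2\mid W=w)\le C(1+N\sqrt r/\Omega)\le C\sqrt N .
\end{equation}

\emph{Step 4: conclusion.} Let $\chi$ have coverage at least $\alpha$ under $F_a$, so that $\E_0\{(\chi-\chi^*)(1+ag)\}\geq-a\E_0(\chi^*g)$. Put $\vartheta(w)=1-\gamma(q)/\gamma(w)$. Then $(\chi-\chi^*)\vartheta(W)=-|\chi-\chi^*||\vartheta(W)|$, and $|\vartheta(w)|\geq c\,||w|-q|$. By \eqref{first},
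\begin{align*}
\gamma(q)\{\len(\chi)-2q\}&=\E_0\{(\chi-\chi^*)(1+ag)\}-\E_0\{(\chi-\chi^*)(\vartheta(W)+ag)\}\\
&\geq ca/\Omega-\E_0\big(a|g|-|\vartheta(W)|\big)_+ .
\end{align*}
Bound the positive part by $a|g|$ where $||W|-q|\le a$, and by $a^2g^2/|\vartheta(W)|$ elsewhere. With \eqref{second}, this yields
\[
L(P)/L_0-1\ \geq\ ca/\Omega-Ca^2\sqrt N\log(1/a).
\]
The right side is positive for small $a$, which completes (ii). If $\phi<1/2$, then $\Omega\le C\sqrt{rN}$. Taking $a=\delta r^{-3/2}/N$ with a small constant $\delta$ gives the lower bound $c\,r^{-2}N^{-3/2}$.
\end{proof}

\noindent Proof of the upper bound in Theorem \ref{thm:rate}(iii).
\begin{proof}
Fix $\phi\in(0,1)$. By part (i) and Lemma \ref{lem:one}, we may assume that $r$ is large.

\emph{Step 1: a smooth rule.} Let $V$ now be the sum of $2r$ independent uniform variables on $[-e/T,e/T]$, with $T$ as in \eqref{cf}. Then $|V|\le\eta$, where $\eta=2re/T\asymp r/\sqrt N$. For $0<q'\le q+1$, put $g(w)=\Pr(|w+V|\le q')$. Its Fourier transform is bounded by $2q'$, and also by $2|\xi|^{-1}(e|\xi|/T)^{-2r}$. By \eqref{cf}, for all $F\in\cF(P)$,
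\[
|\E_Fg(W)-\E_0g(W)|\le CTe^{-N/2}+Ce^{-2r}\le C_1N^{-2}.
\]
Since $\E_0g(W)=2\Phi(q')-1+O(\eta^2)$, we can choose $q'=q+O(\eta^2)$ so that $\E_0g(W)=\alpha+C_1N^{-2}$. Then $g(W)$ has coverage at least $\alpha$ throughout $\cF(P)$.

Let $\chi$ be any rule with the same sum as $g(W)$ over every orbit $\{R_\eps Z\}_\eps$. By invariance, it has the same coverage as $g(W)$ under every $F\in\cF(P)$. Put $\chi^*=\one\{|W|\le q'\}$, and suppose that $\chi=\chi^*$ whenever $||W|-q'|>\eta$. With $\mathcal R=\E_0\{|\chi-\chi^*|\,||W|-q'|\}$, we have
\begin{equation} \label{lenR}
\len(\chi)\le2q'+\frac{\E_0(\chi-\chi^*)}{\gamma(q')}+C\mathcal R\le2q+C\eta^4+C\mathcal R .
\end{equation}
The last step uses $\E_0(\chi-\chi^*)=2\Phi(q)-2\Phi(q')+C_1N^{-2}$ and Taylor's formula. It remains to find such a $\chi$ with $\mathcal R\le Cr^{5/2}N^{-3/2}$.

\emph{Step 2: rearrangement within orbits.} Let $\Delta(t)=\operatorname{sign}(t)\Pr(V>|t|)$. This function is odd, bounded by $1/2$, and zero outside $[-\eta,\eta]$. For $0<|w-q'|\le\eta$, we have $g(w)-\one\{|w|\le q'\}=\Delta(w-q')$.

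Consider an orbit on which the $W_\eps$ are distinct and different from $\pm q'$, and let $S=\sum_\eps\Delta(W_\eps-q')$. Start from $\chi^*$. If $S\geq0$, raise its values from $0$ to $1$ at the points with $W_\eps>q'$, nearest to $q'$ first, until a total of $S$ has been added. The last change may be fractional. If $S<0$, lower its values in the same way at the points with $W_\eps<q'$. There are enough points within distance $\eta$, by the signs and the bound of $\Delta$. Do the same at $-q'$. On the remaining orbits, which form a Lebesgue null set, keep $g(W)$. This defines a rule $\chi$ as in Step 1.

Let $a_k=\sqrt{\phi/r}\,Z_k$, and let $\nu$ be the distribution of $\sum_k\eps_ka_k$ under independent fair signs, given the $a_k$. Put $I_\tau=\one_{(0,\tau]}$. The amount added at distances greater than $\tau$ from $q'$, divided by $N$, is
\[
\big\{(\Delta-I_\tau)*\nu\big\}_+\big(\sqrt{1-\phi}\,Z_0-q'\big).
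\]
The argument has a bounded density and is independent of $\nu$. The amounts removed, and the changes at $-q'$, are given by reflections of the same function, because $\Delta$ is odd and $\nu$ is symmetric. Hence
\[
\mathcal R\le C\int_0^\eta\E_0J(\tau)\,d\tau,\qquad J(\tau)=\int\big\{(\Delta-I_\tau)*\nu\big\}_+(t)\,dt\ \le\ \eta .
\]
We shall prove that
\begin{equation} \label{J}
\E_0J(\tau)\le\frac{C\sqrt r\,\eta}{N\tau}+\frac{C\eta}{\sqrt N}\qquad\text{for }0<\tau\le\eta .
\end{equation}
Use $J\le\eta$ for $\tau\le1/N$, and \eqref{J} otherwise. This gives $\mathcal R\le C(r^{3/2}\eta/N+\eta^2/\sqrt N)\le Cr^{5/2}N^{-3/2}$, as required.

\emph{Step 3: discarding atypical orbits and the tails.} For a large constant $H$ and a small constant $\delta$, let $\mathcal G$ be the event that the following hold, where $k$ runs from $1$ to $r$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\sum_kZ_k^2\le H^2r/4$, so that $|Z_k|\le H$ for at least $3r/4$ indices;
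\item $|Z_k|\geq\delta$ for at least $3r/4$ indices;
\item for every $\omega\in[1/H,r^3]$, at least $r/2$ indices have $|Z_k|\le H$ and $|\sin\omega Z_k|\geq\delta$.
\end{enumerate}
Choose $H$ so that (a) fails with probability at most $4^{-r}$, by Chernoff's bound. For $\omega\geq1/H$, the variable $\omega Z_k$ modulo $\pi$ has a density bounded in terms of $H$ only. So the probability that $|\sin\omega Z_k|<2\delta$ for more than $r/4$ indices is at most $2^r(C_H\delta)^{r/4}$. The same bound applies to the failure of (b). A union bound over a grid of $O(r^3)$ values of $\omega$, with mesh $\delta/H$, handles (c). Thus $\Pr(\mathcal G^c)\le1/N$ for small $\delta$ and large $r$, and $\mathcal G^c$ contributes at most $\eta/N$ to \eqref{J}.

Work on $\mathcal G$. The moment generating function of $\nu$ is $M(\beta)=\prod_k\cosh(\beta a_k)$. Let $t(\beta)=(\log M)'(\beta)$, which is odd and strictly increasing. At $t=t(\beta)$, define
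\[
p(t)=M(\beta)e^{-\beta t}=\prod_k\cosh(\beta a_k)\,e^{-\beta a_k\tanh(\beta a_k)} .
\]
Each factor decreases from $1$ to $1/2$ as $|\beta a_k|$ increases. By (b), we can take $B=b\sqrt r$, with a large constant $b$, such that $p(t(B))\le N^{-1/2}$. Chernoff's bound gives $\nu\{t:|t|\geq t(B)-\eta\}\le2e^{B\eta}N^{-1/2}$. Since $B\eta\to0$, the range $|t|>t(B)$ contributes at most $C\eta/\sqrt N$ to $J(\tau)$.

\emph{Step 4: a local lower bound.} Write $\tilde f(\zeta)=\int e^{\zeta t}f(t)\,dt$. Let $\kappa$ be the linear combination of centred normal densities with
\[
\tilde\kappa(\zeta)=1-\big(1-e^{\zeta^2/r^4}\big)^r .
\]
For $\zeta=\beta+i\xi$ with $|\beta|\le B+1$, and for large $r$,
\begin{equation} \label{kappa}
|1-\tilde\kappa(\zeta)|\le2,\qquad |1-\tilde\kappa(\zeta)|\le(C/r)^r\ \text{ if }|\xi|\le r^{3/2},\qquad\int_{|\xi|>r^3}|\tilde\kappa(\zeta)|\,d\xi=o(1).
\end{equation}
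Indeed, for $|\xi|\le r^3$, the number $e^{\zeta^2/r^4}$ has modulus at most $1+o(1)$ and argument $o(1)$, so it lies within distance $1$ of $1$. For $|\xi|>r^3$, we have $|\tilde\kappa(\zeta)|\le Cre^{-\xi^2/r^4}$. For $|\xi|\le r^{3/2}$, we have $|\zeta|^2/r^4\le C/r$.

We claim that, on $\mathcal G$,
\begin{equation} \label{local}
\kappa*I_\tau*\nu(t)\ \geq\ c\,\tau\,p(t)\qquad\text{for }|t|\le t(B).
\end{equation}
Let $t=t(\beta)$ with $|\beta|\le B$, and reweight the signs in proportion to $\exp(\beta\sum_k\eps_ka_k)$. They remain independent, and the sum has mean $t$. Write the centred sum as $S_1+S_2$, where $S_1$ collects the centred terms with $|Z_k|\le H$. For those terms, $|\beta a_k|\le bH$. By (a) and (b), the variance $\sigma^2$ of $S_1$ lies in $[c,C]$, and that of $S_2$ is at most $C$. Fourier inversion gives
\begin{equation} \label{inv}
\frac{\kappa*I_\tau*\nu(t)}{\tau p(t)}=\frac1{2\pi}\int\tilde\kappa(\beta+i\xi)\,\frac{\tilde I_\tau(\beta+i\xi)}\tau\,\E e^{i\xi S_1}\,\E e^{i\xi S_2}\,d\xi .
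\end{equation}
The first two factors are bounded, and tend to $1$ for bounded $\xi$. The terms of $S_1$ are $O(r^{-1/2})$, so $\E e^{i\xi S_1}-e^{-\sigma^2\xi^2/2}\to0$ for bounded $\xi$. Moreover,
\[
|\E e^{i\xi S_1}|^2=\prod_{k:|Z_k|\le H}\Big\{1-\frac{\sin^2(\xi a_k)}{\cosh^2(\beta a_k)}\Big\}.
\]
This is at most $e^{-c\xi^2}$ if $|\xi|\sqrt{\phi/r}\le1/H$. By (c), it is at most $e^{-cr}$ for the other $|\xi|\le r^3$. The range $|\xi|>r^3$ is negligible by \eqref{kappa}. All these estimates are uniform over $\mathcal G$, $\beta$ and $\tau$. Hence \eqref{inv} equals
\[
\frac1{2\pi}\int e^{-\sigma^2\xi^2/2}\,\E e^{i\xi S_2}\,d\xi+o(1)=\sigma^{-1}\E\gamma(S_2/\sigma)+o(1).
\]
By Jensen's inequality this is at least $c$, which proves \eqref{local}.

\emph{Step 5: a weighted second moment.} Put $f=\Delta-I_\tau+\kappa*I_\tau$. On $\mathcal G$ we have $(\log M)''\le\sum_ka_k^2\le C$. So, at $t=t(\beta)$, we have $M(\beta')e^{-\beta't}\le Cp(t)$ whenever $|\beta'-\beta|\le1$. Together with \eqref{local}, this shows that for $|t|\le t(B)$,
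\begin{equation} \label{weight}
\big\{(\Delta-I_\tau)*\nu\big\}_+(t)\le\frac{\{f*\nu(t)\}^2}{c\,\tau p(t)}\le\frac C\tau\int_{-B-1}^{B+1}\{f*\nu(t)\}^2\,\frac{e^{\beta t}}{M(\beta)}\,d\beta .
\end{equation}
The right side is nonnegative, so we may now drop the restrictions to $\mathcal G$ and to $|t|\le t(B)$. Plancherel's theorem, the identity $2|\cosh(\beta a/2+i\xi a)|^2=\cosh\beta a+\cos2\xi a$, and the independence of the $a_k$ give
\begin{equation} \label{planch}
\E_0\int\{f*\nu(t)\}^2\frac{e^{\beta t}}{M(\beta)}\,dt=\frac1{2\pi}\int|\tilde f(\beta/2+i\xi)|^2\ \frac1N\Big(1+\E_0\frac{\cos2\xi a_1}{\cosh\beta a_1}\Big)^r d\xi .
\end{equation}

The density of $a_1$ divided by $\cosh\beta a$ is unimodal, with maximum at most $C\sqrt r$. Integration by parts bounds the inner expectation in absolute value by $C\sqrt r/|\xi|$. The factor multiplying $|\tilde f|^2$ is therefore at most $C/N$ for $|\xi|\geq r^{3/2}$. Now $\tilde f=\tilde\Delta-(1-\tilde\kappa)\tilde I_\tau$, so \eqref{kappa} and Plancherel's theorem give $\int|\tilde f|^2d\xi\le C\eta$. These frequencies contribute at most $C\eta/N$.

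For $|\xi|<r^{3/2}$, the same factor is at most $1$. Since $\Delta$ integrates to zero, $|\tilde\Delta|\le Cr^{3/2}\eta^2$ there, and by \eqref{kappa} the same bound holds for $|\tilde f|$. These frequencies contribute at most $Cr^{9/2}\eta^4\le C\eta/N$.

Thus \eqref{planch} is at most $C\eta/N$, uniformly in $|\beta|\le B+1$. Integrating over $\beta$ in \eqref{weight}, and adding the contributions from Step 3, proves \eqref{J}. The upper bound follows from \eqref{lenR}.
\end{proof}

\end{document}
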